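# TESTING SERIAL INDEPENDENCE UNDER ROUGH MEAN AND VARIANCE FUNCTIONS BASED ON DETERMINISTIC DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independence of regression errors is customarily checked through autocorrelations of residuals and their powers. We determine what finite-lag checks can achieve when the mean and standard deviation functions are unknown and merely Hölder continuous, with known exponents $\alpha,\beta\in(0,1]$. For every error density with finite fourth moment, we identify the finite-dimensional space of serial dependence that the two functions can imitate. A diagnostic can be computed asymptotically as if both functions were known, uniformly over the Hölder classes, if and only if it is orthogonal to this space. Apart from critical exponents, the distance to the space gives the exact maximin local power of tests of independence. For autoregressive and ARCH alternatives with finite Fisher information, this power is attained without knowledge of the error law. With normal errors, autoregression of size $n^{-1/2}$ is undetectable when $\alpha<1/4$, and so is ARCH dependence when $\alpha<1/8$ or $\beta<1/4$. With Student errors having more than four degrees of freedom, both are detectable for all $\alpha,\beta>0$.

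**Key words and phrases:** Autocorrelation, heteroscedasticity, higher-order orthogonality, Hölder class, oracle efficiency, power envelope.

## 1. Introduction

Separating trend from serial dependence is an old difficulty in nonparametric regression; see Opsomer, Wang and Yang (2001). Consider the deterministic design model

$$Y_i=m(i/n)+\sigma(i/n)\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

with unknown functions $m$ and $\sigma$. Cai, Liu, Wang and Yang (2019) constructed simultaneous confidence bands for $m$ and $\sigma^2$ under i.i.d. errors. In their application they raised the concern that independence might fail, and examined the autocorrelations of $\hat\varepsilon_i$, $|\hat\varepsilon_i|$, $\hat\varepsilon_i^2$ and $\hat\varepsilon_i^4$, where the $\hat\varepsilon_i$ are standardized residuals. Two questions lie behind this practice. When can such a diagnostic be made oracally efficient, that is, equivalent to the one computed from the true errors? When it cannot, how much dependence can still be detected by any method?

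For smooth trends, inference on error dependence was developed by Truong (1991), Zhao (2015) and Shao and Yang (2017), among others. Plug-in arguments bound the effect of detrending by the mean squared error of a smoother. Over an $\alpha$-Hölder class this is at best of order $n^{-2\alpha/(2\alpha+1)}$, which is $o(n^{-1/2})$ only for $\alpha>1/2$. Hall and Van Keilegom (2003) and Tecuapetla-Gómez and Munk (2017) avoided smoothing by taking differences. The closest optimality results concern variances. Wang et al. (2008) and Kotekal and Kundu (2023) showed that a rough mean can imitate a variance change of size $n^{-2\alpha}$. Their work suggests the threshold $\alpha=1/4$ for ordinary autocovariances. It does not address nonlinear diagnostics or the attainable power against serial dependence.

We answer both questions for dependence over a fixed number of lags, at every error density with finite fourth moment. No smoothness of the density is required. The answers involve one finite-dimensional space $\mathcal V$, determined by the Hölder exponents and the error law.

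Theorem 1 shows that orthogonality to $\mathcal V$ is necessary and sufficient for oracle efficiency. Under mild regularity conditions, Theorem 2 deduces sharp thresholds for the four diagnostics above, and these thresholds differ. Theorem 3 shows that, apart from critical exponents, the information lost against a local alternative is exactly the squared length of the projection of its score on $\mathcal V$. The loss can be total, partial or nil, depending on the error law. All results are uniform in $(m,\sigma)$ for each fixed error law. Uniformity over error laws is not claimed.

Several ideas used here come from elsewhere. Projection off higher-order nuisance scores appears in Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Related higher-order bias corrections are in Robins et al. (2008) and Bonhomme et al. (2026). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) found that normal noise is exceptional for such corrections in partially linear models. Our lower bound combines the random rough functions of Wang et al. (2008) with the fact that small mixtures have density derivatives as scores (Chesher, 1984). Adaptation through a small pilot sample follows Bickel (1982).

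The main obstacle in (1.1) is that orthogonality must hold very accurately under an unknown error law, while every residual is contaminated by the rough functions. We overcome it with a random determinant whose rows come from disjoint groups of neighboring observations.

Section 2 states the main results. Section 3 introduces the determinant and the propositions behind the theorems, and Section 4 completes the construction. Section 5 treats particular error laws. Proofs are collected in the Appendix.

## 2. Main Results

Fix $\alpha,\beta\in(0,1]$, $L\ge2$ and a number of lags $q\ge1$. The null hypothesis $H_0(F)$ is that the $\varepsilon_i$ are i.i.d. with law $F$. We use the following assumptions.

(A1) *The pair $(m,\sigma)$ belongs to the class $\Theta$ defined by $|m|\le L$, $L^{-1}\le\sigma\le L$ and*
$$|m(x)-m(x')|\le L|x-x'|^\alpha,\qquad |\sigma(x)-\sigma(x')|\le L|x-x'|^\beta,\qquad x,x'\in[0,1].$$

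(A2) *The law $F$ has mean $0$, variance $1$ and a finite fourth moment.*

(A3) *The law $F$ has a Lebesgue density $f$.*

Assumption (A3) is needed only for the impossibility statements. Unless another law is specified, $o_p$ and $O_p$ refer to $H_0(F)$ and are uniform over $\Theta$.

### 2.1 Oracle efficiency of diagnostics

For a Schwartz function $\psi$ on $\mathbb R$ and integers $j,k\ge0$, let

$$M_{jk}(\psi)=\mathrm E\{\varepsilon^k\psi^{(j+k)}(\varepsilon)\}=\partial_a^j\partial_b^k\,\mathrm E\,\psi\{a+(1+b)\varepsilon\}\big|_{a=b=0}.$$

Between adjacent design points the location can move by $n^{-\alpha}$ and the scale by $n^{-\beta}$. We therefore give $M_{jk}$ the weight $j\alpha+k\beta$, and set $\mathcal W_w=\mathrm{span}\{M_{jk}:j\alpha+k\beta\le w\}$.

The *order* of $u\in L^2(F)$, written $\mathrm{ord}(u)$, is the least $w\ge0$ for which the functional $\psi\mapsto\mathrm E\{u(\varepsilon)\psi(\varepsilon)\}$ belongs to $\mathcal W_w$. It is infinite if there is no such $w$. Constants, and only constants, have order zero.

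If $M_{jk}$ itself is represented by an element of $L^2(F)$, we call that element $\ell_{jk}$. For a smooth positive density it is $f^{-1}(-d/dy)^{j+k}(y^kf)$. Thus $\ell_{10}$ and $\ell_{01}$ are the location and scale scores.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(F^{q+1})$. Define

$$\mathcal V=\mathrm{span}\Big\{\prod_{t=0}^q u_t(y_t):\ \sum_{t=0}^q\mathrm{ord}(u_t)\le1/2\Big\}, \tag{2.1}$$

and let $\Pi$ be the orthogonal projection on this finite-dimensional space.

Let $\mathcal H_q$ consist of all $h\in L^2(F^{q+1})$ with
$$\mathrm E(h\mid y_0,\dots,y_{q-1})=0,\qquad \mathrm E(h\mid y_q)=0.$$
The first condition makes $h$ a conditional score. The second excludes a change in the marginal law. For $h\in\mathcal H_q$, define

$$\tilde S_n(h)=n^{-1/2}\sum_{i=q+1}^n h(\varepsilon_{i-q},\dots,\varepsilon_i),\qquad h^*=h-\Pi h.$$

We call the infeasible diagnostic $\tilde S_n(h)$ *attainable* if some statistic computed from $Y_1,\dots,Y_n$ equals $\tilde S_n(h)+o_p(1)$. That statistic is allowed to depend on $F$.

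Section 4 constructs a statistic $S_n$ that uses only the data, $(\alpha,\beta,q)$ and a *pilot for $h$*, which is a crude estimate of the inner products of $h$ with test functions. A pilot always exists when $h$ and $F$ are known. For the autocorrelations and the two time series alternatives considered below, it is computed from the data alone.

**Theorem 1.** *Let $h\in\mathcal H_q$.*

*(a) Under (A1) and (A2), given a pilot for $h$, one has $S_n=\tilde S_n(h^*)+o_p(1)$.*

*(b) Under (A1)–(A3), $\tilde S_n(h)$ is attainable if and only if $\Pi h=0$.*

If $\alpha,\beta>1/4$, each product in (2.1) has at most one nonconstant factor. Then $h^*=h$ for every $h\in\mathcal H_q$ and every law satisfying (A2). Below that threshold the answer depends on the diagnostic.

Let $\tilde\rho_g(q)$ be the lag-$q$ sample autocorrelation of $g(\varepsilon_1),\dots,g(\varepsilon_n)$.

**Theorem 2.** *Assume (A1)–(A3) and $0<\mathrm{var}\,g(\varepsilon)<\infty$.*

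*(a) The quantity $n^{1/2}\tilde\rho_g(q)$ is attainable if and only if $g(\varepsilon)$ is uncorrelated with $u(\varepsilon)$ whenever $\mathrm{ord}(u)\le1/4$.*

*(b) If $\ell_{10},\ell_{01},\ell_{20}$ exist and the continuous version of $f$ has $f(0)>0$, this condition takes the form shown in Table 1.*

*(c) If $g$ is one of the four functions in Table 1 and $\mathrm E|g(\varepsilon)|^{2+\nu}<\infty$ for some $\nu>0$, then one statistic, free of $F$ and $L$, attains $n^{1/2}\tilde\rho_g(q)$ whenever it is attainable.*

Table 1: Necessary and sufficient conditions for oracle efficiency.

| $g(y)$ | Error law | Mean | Standard deviation |
|---|---|---|---|
| $y$ | any | $\alpha>1/4$ | any $\beta>0$ |
| $y^2$ | any | $\alpha>1/8$ | $\beta>1/4$ |
| $\lvert y\rvert$ | $P(\varepsilon>0)=1/2$ | $\alpha>1/8$ | $\beta>1/4$ |
| $\lvert y\rvert$ | $P(\varepsilon>0)\ne1/2$ | $\alpha>1/4$ | $\beta>1/4$ |
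| $y^4$ | $\mathrm E\varepsilon^3=0$ | $\alpha>1/8$ | $\beta>1/4$ |
| $y^4$ | $\mathrm E\varepsilon^3\ne0$ | $\alpha>1/4$ | $\beta>1/4$ |

In the attainable cases, the usual limits $\pm1.96n^{-1/2}$ are asymptotically correct for the feasible autocorrelations. So are the chi-square limits of portmanteau statistics with a fixed number of lags.

### 2.2 The exact power of tests of independence

For $h\in\mathcal H_q$ and $\theta>0$, a *local alternative with score $\theta h$* is a sequence of laws $Q_n$ of $(\varepsilon_1,\dots,\varepsilon_n)$ such that

$$\log\frac{dQ_n}{dF^n}=\theta\tilde S_n(h)-\frac{\theta^2}2\|h\|^2+o_p(1). \tag{2.2}$$

Two examples, with $\varepsilon_0=0$ and $\zeta_i$ i.i.d. with law $F$, are

$$\varepsilon_i=\theta n^{-1/2}\varepsilon_{i-1}+\zeta_i,\qquad\quad \varepsilon_i=\{1+\theta n^{-1/2}(\varepsilon_{i-1}^2-1)\}^{1/2}\zeta_i.$$

Suppose that $\ell_{10}$ exists, and in the second example that $\ell_{01}$ exists too. The standard quadratic mean differentiability argument (Swensen, 1985) then gives (2.2), with respective scores

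$$h_{\rm AR}=y_0\,\ell_{10}(y_1),\qquad h_{\rm ARCH}=(y_0^2-1)\,\ell_{01}(y_1)/2.$$

Fix a level $\tau\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\tau=\Phi^{-1}(1-\tau)$. An oracle who observes the errors has optimal limiting power $\Phi(\theta\|h\|-z_\tau)$.

For the upper bound on power we exclude a critical case.

(A4) *The function $\Pi h$ is a linear combination of products in (2.1) whose total order is strictly less than $1/2$.*

By Lemma A.1, (A4) is automatic unless $j\alpha+k\beta=1/2$ for some $j,k\ge0$ with $j+k\ge2$.

**Theorem 3.** *Let $Q_n$ satisfy (2.2).*

*(a) Under (A1)–(A4), every sequence of tests $\varphi_n$ with $\limsup_n\sup_\Theta\mathrm E_{H_0(F)}\varphi_n\le\tau$, even one that uses $F$, satisfies*
$$\limsup_{n\to\infty}\ \inf_\Theta\ \mathrm E_{Q_n}\varphi_n\le\Phi(\theta\|h^*\|-z_\tau).$$

*(b) Under (A1), the test that rejects when the statistic $T_n$ in (4.3) exceeds $z_\tau$ has asymptotic level at most $\tau$, uniformly over $\Theta$, at every error law satisfying (A2).*

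*(c) Under (A1) and (A2), if $T_n$ uses a pilot for $h$ and $h^*\ne0$, then uniformly over $\Theta$ its size tends to $\tau$ and its power under $Q_n$ tends to $\Phi(\theta\|h^*\|-z_\tau)$. For $h_{\rm AR}$ and $h_{\rm ARCH}$, the test needs no knowledge of $F$, $L$ or $\theta$.*

Thus, under (A1)–(A4), the best efficiency relative to the oracle is $1-\|\Pi h\|^2/\|h\|^2$. If $h^*=0$, no test has asymptotic maximin power above its level. When (A4) fails, parts (b) and (c) still hold, but we do not claim that the power in (c) is optimal.

## 3. Error Decomposition

### 3.1 Case of the feasible statistic

For $J=(j_t,k_t)_{t=0}^q$, put $w(J)=\sum_t(j_t\alpha+k_t\beta)$ and $\partial^J=\prod_t\partial_t^{j_t+k_t}$. For a Schwartz function $\psi$ on $\mathbb R^{q+1}$, put

$$M_J(\psi)=\int\Big(\prod_ty_t^{k_t}\Big)\partial^J\psi(y)\,dF^{q+1}(y).$$

List the finite set $\mathcal J=\{J:w(J)\le1/2\}$ by nondecreasing weight. Going through the list, keep $J$ if $M_J$ is linearly independent of the functionals already kept. This gives a set $\mathcal A$, of size $N$, which contains $J=0$. Every $M_J$ with $J\in\mathcal J$ is a combination of those $M_{J'}$ with $J'\in\mathcal A$ and $w(J')\le w(J)$.

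Let $|\psi|_p=\max_{|d|\le p}\sup_y(1+|y|)^p|\partial^d\psi(y)|$, and fix a dense sequence $\phi_1,\phi_2,\dots$ in the Schwartz space. Let $p_n$ be the largest integer $p\le\log n$ with $\max_{l\le p}|\phi_l|_p\le\log n$, so that $p_n\to\infty$. Set

$$\mathcal P_n=\{\phi_1,\dots,\phi_{p_n}\},\qquad B=\lceil\exp(\log^{1/2}n)\rceil.$$

We write $\Lambda_n$ for any bound of the form $C\log^Cn$ that is uniform over $\Theta$, over blocks and over choices from $\mathcal P_n$. Note that $B=n^{o(1)}$ and $\Lambda_nB^{-\gamma}\to0$ for every $\gamma>0$.

Divide the sample into blocks $I_r=\{rB+1,\dots,(r+1)B\}$ for $0\le r\le R=\lfloor n/B\rfloor-1$. For $r\ge2$, take the following disjoint groups inside $I_{r-1}$, all of one size $G\asymp B$:

- one group $G_*$;
- a group $G_{J,t}$ for each $J\in\mathcal A$ and $0\le t\le q$;
- a group $G_{J,t,l}$ for each such $J,t$ and each $1\le l\le k_t$.

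Let $\hat m_r$ and $\hat\sigma_r$ be the sample mean and standard deviation of the responses in $G_*$, truncated to $[-\log n,\log n]$ and $[1/\log n,\log n]$ respectively. For $i\in I_{r-1}\cup I_r$, put $\hat\varepsilon_i=(Y_i-\hat m_r)/\hat\sigma_r$, suppressing the dependence on $r$. Let $\bar\varepsilon_{J,t,l}$ be the mean of these residuals over $G_{J,t,l}$.

For a row vector $\Psi=(\psi,\chi_1,\dots,\chi_N)$ with entries in $\mathcal P_n$, define

$$X_r=\frac1{B-q}\sum_{i:\ i-q,\,i\in I_r}\Psi(\hat\varepsilon_{i-q},\dots,\hat\varepsilon_i),$$

$$X_{r,J}=\frac1{G^{q+1}}\sum_{i_0\in G_{J,0}}\cdots\sum_{i_q\in G_{J,q}}\Big\{\prod_{t=0}^q\prod_{l=1}^{k_t}(\hat\varepsilon_{i_t}-\bar\varepsilon_{J,t,l})\Big\}\,\partial^J\Psi(\hat\varepsilon_{i_0},\dots,\hat\varepsilon_{i_q}),$$

and form the $(N+1)\times(N+1)$ determinant

$$\Delta_r=\det\begin{pmatrix}X_r\\ (X_{r,J})_{J\in\mathcal A}\end{pmatrix}. \tag{3.1}$$

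Each row may have a bias much larger than $n^{-1/2}$. Under independence, however, the expected first row lies almost in the span of the other expected rows.

**Proposition 1.** *Under (A1), (A2) and $H_0(F)$, there is $\gamma>0$ such that, for large $n$,*
$$|\mathrm E\Delta_r|\le n^{-1/2-\gamma},\qquad \mathrm E\Delta_r^4\le\Lambda_n.$$

Now fix $\chi_1,\dots,\chi_N$ with $D=\det\{M_J(\chi_l)\}_{J\in\mathcal A,\,l\le N}\ne0$, and put

$$\psi^\perp(y)=D^{-1}\det\begin{pmatrix}\Psi(y)\\ (M_J(\Psi))_{J\in\mathcal A}\end{pmatrix}. \tag{3.2}$$

The map $\psi\mapsto\psi^\perp$ is a continuous projection of the Schwartz space onto
$$\mathcal K=\{\psi:M_J(\psi)=0\text{ for all }J\in\mathcal J\}.$$

For a function $\phi$, let $A_r(\phi)$ be the average of $\phi(\varepsilon_{i-q},\dots,\varepsilon_i)$ over the windows contained in $I_r$. Let $A_r'(\phi)$ be the average of $\phi(\varepsilon_{i_0},\dots,\varepsilon_{i_q})$ over $G_{0,0}\times\cdots\times G_{0,q}$. Their difference $U_r(\phi)=A_r(\phi)-A_r'(\phi)$ has mean zero under $H_0(F)$.

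**Proposition 2.** *Under (A1), (A2) and $H_0(F)$,*
$$\mathrm E\{\Delta_r/D-U_r(\psi^\perp)\}^2\le\Lambda_nB^{-2}.$$

### 3.2 Case of the least favorable functions

Let $\xi_i=(\xi_{i1},\xi_{i2})\in[-1,1]^2$, and set
$$m(i/n)=n^{-\alpha}\xi_{i1}/2,\qquad \sigma(i/n)=1+n^{-\beta}\xi_{i2}/2.$$
Put $m(0)=0$ and $\sigma(0)=1$, and interpolate linearly. Then
$$|m(x)-m(x')|\le n^{-\alpha}\min(1,n|x-x'|)\le|x-x'|^\alpha,$$
and similarly for $\sigma$. Every law of $(\xi_i)$ thus defines a prior on $\Theta$.

Let $\pi_0$ make the $\xi_i$ independent and uniform. Let $P_0$ be the joint law of $(\xi,\varepsilon)$ when $\xi\sim\pi_0$ is independent of errors satisfying $H_0(F)$.

For a fixed integer $K>q$, cut the sample into consecutive segments of length $K$. Let $\tilde S_{n,K}(s)$ be the part of $\tilde S_n(s)$ coming from windows inside a complete segment.

**Proposition 3.** *Assume (A2) and (A3), and let $s\in\mathcal V\cap\mathcal H_q$. For all sufficiently small $\theta>0$ there are priors $\pi_1$ on $\Theta$ with the following property. The likelihood ratio $L_n(Y)$ of the data under $\pi_1$ and $H_0(F)$, relative to the data under $P_0$, satisfies*
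$$\log L_n=\theta\tilde S_{n,K}(s)-\frac{\theta^2}2(1-q/K)\|s\|^2+o_{P_0}(1).$$
*If $s$ is a combination of products of total order less than $1/2$, this holds for every $\theta>0$.*

## 4. Implementation

The set $\mathcal A$ and the functions in $\Psi$ are chosen from block $I_0$, which enters no $\Delta_r$. Standardize the responses in $I_0$ by their sample mean and standard deviation. Let $\hat{\mathrm E}$ denote the average over windows of $q+1$ consecutive standardized values. Define $\hat M_J$ by using $\hat{\mathrm E}$ in place of integration against $F^{q+1}$.

A *pilot for $h$* is a linear functional $\hat\Gamma$, computed from $I_0$, such that

$$\max_{\psi\in\mathcal P_n}|\hat\Gamma(\psi)-\langle\psi,h\rangle|=O_p(B^{-\gamma})\quad\text{for some }\gamma>0. \tag{4.1}$$

For $h_{\rm AR}$ and $h_{\rm ARCH}$ we use, respectively,
$$\hat\Gamma(\psi)=\hat{\mathrm E}(y_0\,\partial_1\psi),\qquad \hat\Gamma(\psi)=\hat{\mathrm E}\{(y_0^2-1)\,y_1\,\partial_1\psi\}/2.$$

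For autocorrelations, let $\mu_g$ and $v_g$ be the mean and variance of $g(\varepsilon)$, and put

$$h_g(y)=\{g(y_0)-\mu_g\}\{g(y_q)-\mu_g\}/v_g. \tag{4.2}$$

Here we use $\hat\Gamma(\psi)=\hat{\mathrm E}(\psi\hat h_g)$, where $\hat h_g$ substitutes the sample mean and variance of $g$ over the standardized block.

**Step 1.** Call a subset of $\mathcal J$ *certified* if, for some equally long tuple $(\chi_l)$ from $\mathcal P_n$, the determinant of $\{\hat M_J(\chi_l)\}$ over that subset exceeds $1/\log n$ in absolute value. Go through the list $\mathcal J$, keeping $J$ whenever the enlarged set is certified. Call the result $\hat{\mathcal A}$.

**Step 2.** Take the first tuple that certifies $\hat{\mathcal A}$, in a fixed enumeration of all tuples from $\{\phi_l\}$. Let $\hat D$ be its determinant.

**Step 3.** Define $\psi^\dagger$ by (3.2), with these estimates in place of $\mathcal A$, $M_J$ and $D$. Choose $\hat\psi\in\mathcal P_n$ to minimize $\hat{\mathrm E}(\psi^\dagger)^2-2\hat\Gamma(\psi^\dagger)$.

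**Step 4.** Compute (3.1) with these choices. With $W_r=n^{-1/2}B\Delta_r/\hat D$, put

$$S_n=\sum_{r=2}^RW_r,\qquad \hat v_n=\sum_{r=2}^RW_r^2+2\sum_{r=2}^{R-1}W_rW_{r+1},\qquad T_n=\frac{S_n}{\max(\hat v_n,1/\log n)^{1/2}}. \tag{4.3}$$

If a step is undefined, set $S_n=T_n=0$.

**Proposition 4.** *Assume (A1), (A2) and $H_0(F)$.*

*(a) With probability tending to one, $\hat{\mathcal A}=\mathcal A$ and Step 2 selects a fixed tuple with $D\ne0$. Moreover $\hat D=D+o_p(1)$.*

*(b) If (4.1) holds, then $\|\hat\psi^\perp-h^*\|=o_p(1)$.*

*(c) The pilots for $h_{\rm AR}$ and $h_{\rm ARCH}$ satisfy (4.1) whenever these scores exist. The pilot for $h_g$ satisfies (4.1) under the conditions of Theorem 2(c).*

The construction is meant to show that the bounds are attained. We make no claim about its performance in small samples.

## 5. Examples

### 5.1 Normal errors

Let $H_d$ be the monic Hermite polynomial of degree $d$. For the normal density $f$ one has $-(H_df)'=H_{d+1}f$. Expanding $y^k$ in Hermite polynomials shows that $\ell_{jk}$ equals $H_{j+2k}$ plus a combination of the $H_{j+2k'}$ with $0\le k'<k$. Hence $\mathcal V$ is spanned by the products $\prod_tH_{d_t}(y_t)$ with $\sum_t\mathrm{ord}(H_{d_t})\le1/2$, where

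$$\mathrm{ord}(H_d)=\lfloor d/2\rfloor\min(2\alpha,\beta)+(d\bmod2)\,\alpha.$$

One obtains $h^*$ by deleting these terms from the Hermite expansion of $h$.

Here $h_{\rm AR}=H_1(y_0)H_1(y_1)$ and $h_{\rm ARCH}=H_2(y_0)H_2(y_1)/2$. By Theorem 3, local autoregression is detected with full oracle power if $\alpha>1/4$ and is undetectable if $\alpha<1/4$, whatever the value of $\beta$. Local ARCH dependence is detected with full oracle power if $\min(2\alpha,\beta)>1/4$ and is undetectable if $\min(2\alpha,\beta)<1/4$.

### 5.2 Non-normal errors

*Student errors.* Consider a standardized Student law with more than four degrees of freedom. Since $f^{(d)}/f=O\{(1+|y|)^{-d}\}$, all $\ell_{jk}$ are bounded, and so are all elements of $\mathcal V$. The scores $h_{\rm AR}$ and $h_{\rm ARCH}$ are unbounded, so $h^*\ne0$ for both. These alternatives are therefore detectable at the rate $n^{-1/2}$ for all $\alpha,\beta>0$. This holds even when none of the four autocorrelations in Table 1 is attainable.

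*Uniform errors.* If $u$ has finite order, test functions supported inside the support of $F$ show that $u$ is constant, because $(d/dy)^{j+k}y^k$ is constant. Thus $h^*=h$ for every $h\in\mathcal H_q$, and nothing is lost for any $\alpha,\beta>0$.

*A characterization of normality.* Let $\beta>1/2$, and let $F$ satisfy (A2) and have finite Fisher information $I=\mathrm E\ell_{10}^2$. Suppose that $h_{\rm AR}\in\mathcal V$. Integrating against $\ell_{10}(y_1)$ shows that the identity function has order at most $1/2$. Hence $\mathrm E\{\varepsilon\psi(\varepsilon)\}$ is a finite combination of the $\mathrm E\psi^{(j)}(\varepsilon)$.

The characteristic function $\hat f$ then solves $\hat f'=P\hat f$ for a polynomial $P$, so it is the exponential of a polynomial. By Marcinkiewicz (1939), such a law is normal. Consequently, among these laws, the normal is the only one for which some $\alpha>0$ makes local autoregression undetectable.

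For $1/6<\alpha<1/4$ and $\beta>1/2$, the only relevant product in (2.1) is $\ell_{10}(y_0)\ell_{10}(y_1)$. Since $\mathrm E(\varepsilon\ell_{10})=1$, the information falls from $\|h_{\rm AR}\|^2=I$ to exactly
$$\|h_{\rm AR}^*\|^2=I-1.$$

## Appendix

### A.1. Preliminaries

**Lemma A.1.** *(a) The closure of $\mathcal K$ in $L^2(F^{q+1})$ is $\mathcal V^\perp$.*

*(b) If $h\in\mathcal H_q$, then $\Pi h$ and $h^*$ belong to $\mathcal H_q$. Moreover $\Pi h$ is a combination of products in (2.1) having at least two nonconstant factors.*

**Proof.** (a) A linear functional vanishes on the common kernel of finitely many functionals if and only if it lies in their span. It therefore suffices to show, for $s\in L^2(F^{q+1})$, that $\langle s,\cdot\rangle\in\mathrm{span}\{M_J:J\in\mathcal J\}$ if and only if $s\in\mathcal V$. The "if" part follows by taking tensor products.

For the converse, let $\mathcal U$ be the subspace of $\mathcal W_{1/2}$ represented by elements of $L^2(F)$. There is a basis $(e_l)$ of $\mathcal W_{1/2}$ such that $\mathcal U$ and every $\mathcal W_w$, $w\le1/2$, are spanned by subsets of it. To build it, go through the weights in increasing order. At each weight $w$, first add as many independent vectors from $\mathcal U\cap\mathcal W_w$ as possible, and then complete to a basis of $\mathcal W_w$.

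Let $w_l$ be the weight at which $e_l$ enters. Choose Schwartz functions $\psi_l$ with $e_l(\psi_{l'})=1\{l=l'\}$. The span of the $M_J$, $J\in\mathcal J$, is the span of the tensors $\bigotimes_te_{l_t}$ with $\sum_tw_{l_t}\le1/2$.

Suppose that $\langle s,\cdot\rangle$ is a combination of these tensors. Insert dual functions $\psi_l$ in all coordinates but one. The resulting functional of the remaining coordinate is $L^2$-continuous, so it belongs to $\mathcal U$. Therefore only tensors with all factors in $\mathcal U$ have nonzero coefficients, and $s\in\mathcal V$.

(b) Integrating out a coordinate replaces a factor in (2.1) by a constant, and so preserves $\mathcal V$. These conditional expectations are self-adjoint, hence commute with $\Pi$. This proves the first assertion.

Next expand each product into constant and centered factors, which does not increase any order. The terms with at most one centered factor sum to the additive part of $\Pi h$, which is zero. ∎

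**Lemma A.2.** *Under $H_0(F)$, let $A(\phi)$ be the average of $\phi$ of the errors, either over the windows of a block or over a product of $q+1$ disjoint groups of size $G$. Then*
$$\mathrm{var}\,A(\phi)\le C\|\phi\|^2B^{-1},\qquad \mathrm E\{A(\phi)-\mathrm EA(\phi)\}^4\le C\|\phi\|_\infty^4B^{-2}.$$
*If $\phi\in\mathcal H_q$, then $\mathrm EA_r'(\phi)^2\le C\|\phi\|^2B^{-2}$.*

**Proof.** A sum over windows splits into $q+1$ sums of independent terms. An average over a product of groups is an average, over cyclic shifts of the groups, of means of $G$ independent terms. The first two bounds follow.

In the Hoeffding decomposition of $\phi$, a component $\phi_S$ involving the coordinates in $S$ contributes $G^{-|S|}\|\phi_S\|^2$ to $\mathrm EA_r'(\phi)^2$. For $\phi\in\mathcal H_q$, the components with $|S|\le1$ vanish. ∎

### A.2. Proofs of the Propositions and Theorems

**Proof of Proposition 1.** Let $m_r$ and $\sigma_r$ be the values of $m$ and $\sigma$ at the first design point of $I_{r-1}$, and put $\eta=B/n$. For $i\in I_{r-1}\cup I_r$,

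$$\hat\varepsilon_i=e+cZ_i,\qquad Z_i=a_i+(1+b_i)\varepsilon_i,\qquad |a_i|\le C\eta^\alpha,\quad |b_i|\le C\eta^\beta.$$

Here $a_i$ and $b_i$ are deterministic, $e=(m_r-\hat m_r)/\hat\sigma_r$ and $c=\sigma_r/\hat\sigma_r$. By truncation, $|e|+c+c^{-1}\le\Lambda_n$.

Condition on the responses in $G_*$, and write $\mathrm E_*$ for the conditional expectation. The rows of (3.1) are then independent. Put $\Psi^\circ(z)=\Psi(e+cz_0,\dots,e+cz_q)$. Each fixed seminorm of $\Psi^\circ$ is at most $\Lambda_n$.

With $|j|=\sum_tj_t$, the row $c^{|j|}X_{r,J}$ is an average of the terms

$$\prod_{t,l}(Z_{i_t}-\bar Z_{J,t,l})\ \partial^J\Psi^\circ(Z_{i_0},\dots,Z_{i_q}), \tag{A.1}$$

where $\bar Z_{J,t,l}$ is the mean of $Z_i$ over $G_{J,t,l}$. These terms are bounded by $\Lambda_n\prod_{t,l}(1+|\bar Z_{J,t,l}|)$, whose factors are independent. Hence every row has conditional fourth moment at most $\Lambda_n$. Independence of the rows gives $\mathrm E\Delta_r^4\le\Lambda_n$.

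Let $w^+$ be the smallest weight exceeding $1/2$. Put $v_J=\eta^{w(J)}M_J(\Psi^\circ)$, and write $\equiv$ for equality up to $O(\Lambda_n\eta^{w^+})$. Then $v_J\equiv0$ for each fixed $J\notin\mathcal J$.

Taylor expansion in $(a_i,b_i)$ to a sufficiently high fixed order gives

$$\mathrm E_*X_r\equiv\sum_{J\in\mathcal J}O(1)\,v_J. \tag{A.2}$$

The coefficients are scalars. The remainder is controlled by the Schwartz seminorms, so no further moments of $F$ are needed.

Now take expectations in (A.1). The group means are independent of each other and of the $Z_{i_t}$. Their expectations are $O(\eta^\alpha)$, because $\mathrm E\varepsilon=0$. Each factor $Z_{i_t}-\bar Z_{J,t,l}$ may therefore be replaced by $(1+b_{i_t})\varepsilon_{i_t}$ plus a constant of order $\eta^\alpha$.

Expand the product, choosing the constant from $d_t$ of the factors in coordinate $t$. Expand $\partial^J\Psi^\circ$ as well, taking the Taylor term of degree $(j_t',k_t')$ in $(a_{i_t},b_{i_t})$. The result is a multiple of $M_{J'}(\Psi^\circ)$, where
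$$J'=(j_t+d_t+j_t',\ k_t-d_t+k_t')_{t=0}^q.$$
Its coefficient is $O\big(\eta^{w(J')-w(J)+\beta\sum_td_t}\big)$. The term with all $d_t,j_t',k_t'$ equal to zero has coefficient $1+o(1)$. Consequently, with both sums restricted to $\mathcal J$,

$$\eta^{w(J)}c^{|j|}\,\mathrm E_*X_{r,J}\equiv v_J+\sum_{w(J')>w(J)}O(1)\,v_{J'}+\sum_{J'}o(1)\,v_{J'}. \tag{A.3}$$

By the choice of $\mathcal A$, each $v_{J'}$ with $J'\in\mathcal J$ is a combination of the $v_{J''}$ with $J''\in\mathcal A$ and $w(J'')\le w(J')$. The coefficients are $O(\eta^{w(J')-w(J'')})$, and so are $o(1)$ whenever the weight drops. Thus (A.2) and (A.3) remain true with all sums restricted to $\mathcal A$.

The coefficient matrix of (A.3) is now a bounded triangular matrix with unit diagonal, plus $o(1)$. Its inverse is bounded for large $n$. Solving for the $v_J$ and substituting in (A.2) shows that $\mathrm E_*X_r$ is within $O(\Lambda_n\eta^{w^+})$ of the span of the $\mathrm E_*X_{r,J}$.

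By independence and multilinearity, $\mathrm E_*\Delta_r$ is the determinant of the expected rows. Therefore
$$|\mathrm E_*\Delta_r|\le\Lambda_n\eta^{w^+}=n^{-w^++o(1)},$$
and any $\gamma\in(0,w^+-1/2)$ will do. ∎

**Proof of Proposition 2.** Keep the preceding notation, and put $\delta=B^{-1/2}+|e|+|c-1|$. For large $n$ one has $\eta^{\min(\alpha,\beta)}\le B^{-1}$, and the truncation intervals contain $m_r$ and $\sigma_r$. The fourth moment assumption then gives $\mathrm E\delta^2\le\Lambda_n/B$.

Write $\|\cdot\|_{*4}$ for the conditional $L^4$ norm. Replacing $Z_i$ by $\varepsilon_i$ and applying Lemma A.2 gives

$$X_r-X_{r,0}=U_r(\Psi^\circ)+O(\Lambda_n/B),\qquad \|X_r-X_{r,0}\|_{*4}\le\Lambda_nB^{-1/2}. \tag{A.4}$$

In (A.1), replace successively the group means by zero, the $Z_i$ by $\varepsilon_i$, and the average by its expectation. Each step costs at most $\Lambda_nB^{-1/2}$ in $\|\cdot\|_{*4}$. The mean value theorem gives $|c^{-|j|}M_J(\Psi^\circ)-M_J(\Psi)|\le\Lambda_n\delta$. Hence

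$$\|X_{r,J}-M_J(\Psi)\|_{*4}\le\Lambda_n\delta. \tag{A.5}$$

Subtract the row $X_{r,0}$ from the first row of (3.1). Then replace the last $N$ rows, one at a time, by $M_J(\Psi)$. Each error is a determinant with one row as in (A.4), one row as in (A.5), and all other rows of conditional $L^4$ norm at most $\Lambda_n$.

Only the first row and the row $J=0$ can be conditionally dependent, and we apply the Cauchy–Schwarz inequality to that pair. The total error has conditional $L^2$ norm at most $\Lambda_n\delta B^{-1/2}$.

Finally, $\|\Psi^\circ-\Psi\|_\infty\le\Lambda_n\delta$. By (A.4) and Lemma A.2, replacing the first row by $U_r(\Psi)$ incurs an error of the same order. By (3.2), the resulting determinant is $D\,U_r(\psi^\perp)$. The bound on $\mathrm E\delta^2$ completes the proof. ∎

**Proof of Proposition 3.** First consider one observation $Y=a+(1+b)\varepsilon$ under $P_0$, where $a=n^{-\alpha}\xi_1/2$ and $b=n^{-\beta}\xi_2/2$. Fix a smooth function $\omega$, compactly supported in $(-1,1)^2$, with $\mathrm E\,\omega(\xi)=1$.

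Let $u$ represent the functional $\sum c_{jk}M_{jk}$, where all weights are at most $\mathrm{ord}(u)$. Define
$$\varrho_u(\xi)=\sum c_{jk}(-\partial_a)^j(-\partial_b)^k\{(1+b)^{j+k}\omega(\xi)\},$$
with $\partial_a=2n^\alpha\partial_{\xi_1}$ and $\partial_b=2n^\beta\partial_{\xi_2}$. Then $|\varrho_u|\le Cn^{\mathrm{ord}(u)}$.

For a Schwartz function $\psi$, integration by parts in $\xi$ yields
$$\mathrm E\{\varrho_u(\xi)\psi(Y)\}=\mathrm E\Big[\omega(\xi)\sum c_{jk}M_{jk}\big(\psi\{a+(1+b)\,\cdot\,\}\big)\Big]=\mathrm E\{\omega(\xi)u(\varepsilon)\psi(Y)\}.$$
This proves the equality in

$$\mathrm E\{\varrho_u(\xi)\mid Y\}=\mathrm E\{\omega(\xi)u(\varepsilon)\mid Y\}\longrightarrow u(\varepsilon)\quad\text{in }L^2. \tag{A.6}$$

For the convergence, it suffices to treat bounded continuous $u$, since conditional expectation is a contraction and $\omega$ is bounded. For such $u$, one has $u(Y)-u(\varepsilon)\to0$ in $L^2$. It remains to show that $\mathrm E\{\omega(\xi)\mid Y\}\to1$. If $f_\xi$ is the density of $Y$ given $\xi$, then
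$$\mathrm E\big|\mathrm E\{\omega(\xi)\mid Y\}-1\big|=\int\big|\mathrm E[\{\omega(\xi)-1\}\{f_\xi(y)-f(y)\}]\big|\,dy\le C\sup_\xi\|f_\xi-f\|_{L^1}.$$
The right side tends to zero by continuity of translations and dilations in $L^1$. Boundedness gives convergence in $L^2$, so (A.6) holds.

On one segment, write
$$s_K(y_1,\dots,y_K)=\sum_{i=q+1}^Ks(y_{i-q},\dots,y_i)=\sum_l\prod_{t=1}^Ku_{lt}(y_t),$$
a finite sum of products of total order at most $1/2$. Put $\varrho=\sum_l\prod_t\varrho_{u_{lt}}(\xi_t)$. Then $|\varrho|\le Cn^{1/2}$, and the equality in (A.6) gives $\mathrm E\varrho=\mathrm Es_K=0$.

Hence $1+\theta n^{-1/2}\varrho$ is a probability density relative to the uniform law when $\theta$ is small. If all total orders are below $1/2$, then $\varrho=o(n^{1/2})$ uniformly, and this holds for every $\theta$ once $n$ is large.

Let $\pi_1$ use this density independently on each complete segment, and the uniform law on the leftover indices. Then $L_n$ is the product over segments of $1+\theta n^{-1/2}s_{K,n}$, where $s_{K,n}=\mathrm E(\varrho\mid Y_1,\dots,Y_K)$.

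By (A.6) and independence of the coordinates under $P_0$, the centered variables $s_{K,n}$ converge in $L^2$ to $s_K(\varepsilon_1,\dots,\varepsilon_K)$. In particular their squares are uniformly integrable. Since $\mathrm Es_K^2=(K-q)\|s\|^2$, a second-order expansion of the logarithm gives the result. ∎

**Proof of Proposition 4.** The standardized values in $I_0$ differ from $\varepsilon_i$ by $O_p(B^{-1/2})(1+|\varepsilon_i|)$, uniformly in $i$. Consider any family of at most $\Lambda_n$ functions whose bounds and Lipschitz constants are at most $\Lambda_n$. Lemma A.2 and a union bound give

$$\max_\phi\Big|\hat{\mathrm E}\phi-\int\phi\,dF^{q+1}\Big|=O_p(\Lambda_nB^{-1/2}). \tag{A.7}$$

(a) By (A.7), all determinants in Step 1 have estimation error $o_p(1/\log n)$, uniformly. A linearly dependent set of functionals has all true determinants zero, so with probability tending to one it is not certified. For an independent set, density of $\{\phi_l\}$ provides a fixed tuple with nonzero determinant, so it is certified with probability tending to one.

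Thus $\hat{\mathcal A}=\mathcal A$ with probability tending to one. By the same argument, Step 2 selects the first tuple whose true determinant is nonzero.

(b) On the event in (a), the coefficients of the $\chi_l$ in $\psi^\dagger$ and in $\psi^\perp$ differ by $O_p(\Lambda_nB^{-1/2})$. Lemma A.1 gives $\psi^\perp\in\mathcal V^\perp$. By (A.7) and (4.1), uniformly on $\mathcal P_n$, the criterion in Step 3 equals
$$\|\psi^\perp\|^2-2\langle\psi^\perp,h\rangle+o_p(1)=\|\psi^\perp-h^*\|^2-\|h^*\|^2+o_p(1).$$
The functions $\phi_l^\perp$ are dense in $\mathcal K$, and hence in $\mathcal V^\perp$. So $\min_{\psi\in\mathcal P_n}\|\psi^\perp-h^*\|\to0$, which proves (b).

(c) For the two scores, use (A.7) and the definitions of $\ell_{10}$ and $\ell_{01}$. For $h_g$, the first sentence of this proof and the Marcinkiewicz–Zygmund law show that the estimates of $\mu_g$ and $v_g$ have error $O_p(B^{-\gamma})$ for some $\gamma>0$. Now apply (A.7) to the products of $\psi$ with $1$, $g(y_0)$, $g(y_q)$ and $g(y_0)g(y_q)$. ∎

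**Proof of Theorem 1.** (a) Condition on $I_0$, on the event in Proposition 4(a). The remainders $\Delta_r/D-U_r(\hat\psi^\perp)$ are 1-dependent. By Propositions 1 and 2, their sum multiplied by $n^{-1/2}B$ has mean $O(n^{-\gamma})$ and variance at most $\Lambda_n/B$.

By Lemma A.2 and 1-dependence, $n^{-1/2}B\sum_rU_r(\hat\psi^\perp-h^*)$ has second moment at most $C\|\hat\psi^\perp-h^*\|^2$. Since $h^*\in\mathcal H_q$, the sum $n^{-1/2}B\sum_rA_r'(h^*)$ has second moment $O(1/B)$. Proposition 4(b) now gives

$$\mathrm E\Big[\Big\{\frac{\hat D}{D}S_n-n^{-1/2}B\sum_{r=2}^RA_r(h^*)\Big\}^2\ \Big|\ I_0\Big]=o_p(1). \tag{A.8}$$

The summands of $\tilde S_n(h^*)$ are orthogonal. The sum in (A.8) omits a fraction $o(1)$ of them and multiplies the others by $B/(B-q)\to1$. It therefore differs from $\tilde S_n(h^*)$ by $o(1)$ in $L^2$. Since $\hat D/D\to1$ in probability, (a) follows.

(b) If $\Pi h=0$, apply (a) with $\hat\Gamma=\langle\cdot,h\rangle$.

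Conversely, suppose that $S_n'(Y)=\tilde S_n(h)+o_p(1)$. Since the remainder is uniform over $\Theta$, $S_n'$ converges in law to $N(0,\|h\|^2)$ under $H_0(F)$ and any sequence of priors on $\Theta$.

Apply Proposition 3 with $s=\Pi h$ and a small $\theta>0$. Under $P_0$, the pair $(S_n',\log L_n)$ is asymptotically normal with covariance $\theta(1-q/K)\|\Pi h\|^2$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), this covariance is the mean of the limit law of $S_n'$ under $\pi_1$. It must be zero, so $\Pi h=0$. ∎

**Proof of Theorem 2.** (a) Under $H_0(F)$, one has $n^{1/2}\tilde\rho_g(q)=\tilde S_n(h_g)+o_p(1)$, with $h_g$ as in (4.2). Also
$$\Big\langle h_g,\prod_tu_t\Big\rangle=v_g^{-1}\,\mathrm{cov}(g,u_0)\,\mathrm{cov}(g,u_q)\prod_{0<t<q}\mathrm Eu_t.$$
In each product in (2.1), at least one of $u_0,u_q$ has order at most $1/4$. Conversely, $u(y_0)u(y_q)\in\mathcal V$ whenever $\mathrm{ord}(u)\le1/4$. The assertion follows from Theorem 1(b).

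(b) The identities defining the order and the $\ell_{jk}$ extend to the functions used below by smooth truncation and dominated convergence. For $|y|$ one also mollifies at zero.

For $g(y)=y$, one has $\mathrm{cov}(g,\ell_{10})=1$, so $\alpha>1/4$ is necessary. If $\alpha>1/4$, a function of order at most $1/4$ represents a combination of the $M_{0k}$. These all vanish at $g$, because $\mathrm E\varepsilon=0$.

For the other three functions,
$$\mathrm{cov}(g,\ell_{01})=\mathrm E\{\varepsilon g'(\varepsilon)\}>0,\qquad \mathrm{cov}(g,\ell_{20})>0.$$
The last covariance equals $2$, $2f(0)$ and $12$ for $y^2$, $|y|$ and $y^4$ respectively. Hence $\beta>1/4$ and $\alpha>1/8$ are necessary.

Given these two inequalities, the functions of order at most $1/4$ are the constants if $\alpha>1/4$. Otherwise they form the span of $1$ and $\ell_{10}$. Finally, $\mathrm{cov}(g,\ell_{10})=\mathrm Eg'(\varepsilon)$ equals $0$, $2P(\varepsilon>0)-1$ and $4\mathrm E\varepsilon^3$ respectively. This gives Table 1.

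(c) Combine Theorem 1 with Proposition 4(c). ∎

**Proof of Theorem 3.** (a) By (A4), Proposition 3 applies with $s=\Pi h$ and the given $\theta$. Put $L_n'=dQ_n/dF^n$, and let $\mathrm E_0$ denote expectation under $P_0$.

Under $P_0$, the pair $(\log L_n,\log L_n')$ is asymptotically normal, and each limiting mean is minus half the corresponding variance. Both likelihood ratios are therefore uniformly integrable, and the singular part of $Q_n$ has vanishing mass. The limiting variance of the difference of the logarithms is
$$d_K^2=\theta^2\{(1-q/K)\|h^*\|^2+(q/K)\|h\|^2\}.$$

Averaging the power over $\pi_0$ gives, for every $\lambda>0$,
$$\inf_\Theta\mathrm E_{Q_n}\varphi_n\le\mathrm E_0(L_n'\varphi_n)+o(1)\le\lambda\,\mathrm E_0(L_n\varphi_n)+\mathrm E_0(L_n'-\lambda L_n)_++o(1).$$

Here $\mathrm E_0(L_n\varphi_n)\le\tau+o(1)$, because it is an average of null rejection probabilities. The upper limit of the right side is thus at most
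$$\lambda\tau+\mathrm E\big(e^{d_KZ-d_K^2/2}-\lambda\big)_+,\qquad Z\sim N(0,1).$$
At $\lambda=\exp(d_Kz_\tau-d_K^2/2)$ this equals $\Phi(d_K-z_\tau)$. Let $K\to\infty$.

(b) Condition on $I_0$, on the event in Proposition 4(a). That event does not involve (4.1). The $W_r$ are 1-dependent, and Proposition 1 gives
$$\sum_r|\mathrm EW_r|\le\Lambda_nn^{-\gamma},\qquad \mathrm EW_r^4\le\Lambda_nB^4n^{-2}.$$

Let $v_n$ be the conditional variance of $S_n$. These bounds give $|\mathrm E\hat v_n-v_n|\le\Lambda_nn^{-\gamma}$ and $\mathrm{var}(\hat v_n)\le\Lambda_nB^3/n$.

If $v_n<\log^{-2}n$, Chebyshev's inequality gives $T_n=o_p(1)$.

Otherwise we use Theorem 2.6 of Chen and Shao (2004). For centered 1-dependent variables whose sum has variance one, it bounds the Kolmogorov distance of the sum from $N(0,1)$ by an absolute constant times the sum of third absolute moments. Here that bound is at most $\Lambda_nB^2n^{-1/2}\to0$. Also $\hat v_n/v_n\to1$ in probability and $\mathrm ES_n/v_n^{1/2}\to0$. Since $z_\tau>0$, it follows that $P(T_n>z_\tau)\le\tau+o(1)$.

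(c) By (A.8), $v_n\to\|h^*\|^2$ in probability. Hence $T_n=\tilde S_n(h^*)/\|h^*\|+o_p(1)$, which gives the limiting size.

Along any sequence in $\Theta$, (2.2) and Le Cam's third lemma show that $T_n$ is asymptotically normal under $Q_n$. Its limiting variance is one and its limiting mean is $\theta\langle h^*,h\rangle/\|h^*\|=\theta\|h^*\|$. The last assertion follows from Proposition 4(c). ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, L., Liu, R., Wang, S. and Yang, L. (2019). Simultaneous confidence bands for mean and variance functions based on deterministic design. *Statist. Sinica* **29**, 505-525.

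Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32**, 1985-2028.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* **52**, 865-872.

Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *J. Roy. Statist. Soc. Ser. B* **65**, 443-456.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *Proc. 35th Int. Conf. Machine Learning*. arXiv:1711.00342.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* **44**, 612-618.

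Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* **16**, 134-153.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Shao, Q. and Yang, L. (2017). Oracally efficient estimation and consistent model selection for auto-regressive moving average time series with trend. *J. Roy. Statist. Soc. Ser. B* **79**, 507-524.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *J. Multivar. Anal.* **16**, 54-70.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: A difference-based approach. *Scand. J. Statist.* **44**, 346-368.

Truong, Y. K. (1991). Nonparametric curve estimation with time series errors. *J. Statist. Plann. Inference* **28**, 167-183.

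van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1-13.

Zhao, Z. (2015). Inference for local autocorrelations in locally stationary models. *J. Bus. Econom. Statist.* **33**, 296-306.
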